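# Skeleton Learning of Discrete Bayesian Networks When Most of the Data Are Corrupted

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the skeleton of a discrete Bayesian network survives heavy corruption. An adversary inspects the sample, keeps an $\alpha$ fraction of its choice, edits $\rho$ entries in every kept row, and replaces all other rows. For bounded-degree networks on $n$ variables, we show that $\mathrm{poly}(1/\alpha)\log n$ rows suffice to output about $1/\alpha$ graphs, one of which has $O(\rho+\log(2/\alpha))$ wrong edges. One graph suffices for every fixed $\alpha>1/2$. The error does not depend on $n$, and lower bounds match both its order and the list size. The algorithm runs in polynomial time for fixed $\alpha$. More generally, a running-time exponent $O(t)$ gives error $O(t+\rho)\,\alpha^{-O(1/t)}$, and statistical query algorithms cannot avoid a trade-off of this form. For Markov blankets and Markov random fields, the results need no incoherence, parametric form or decay of correlations. For the skeleton we add a local faithfulness condition. As a consequence, a distribution shift of Wasserstein or KL radius $\varepsilon\ge1$ costs $\Theta(\varepsilon)$ edges. If the outliers come from sufficiently different sparse models, the list contains the exact skeleton.

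## 1 Introduction

The skeleton of a Bayesian network is its directed acyclic graph (DAG) with the directions removed. Many structure learning methods estimate it first, or estimate a sparse supergraph of it, and then orient the edges. With clean data and bounded degrees, logarithmically many samples are enough under standard assumptions.

Li and Ziebart (2023) study this task for general categorical variables and corrupted data. They combine the node-wise regression of Barik and Honorio (2020) with distributionally robust optimization (DRO) over Wasserstein and Kullback–Leibler (KL) balls. Their experiments replace up to half of the rows. Their theorems, however, concern samples from the uncorrupted distribution and a radius that vanishes with the sample size. This leaves a basic question open: *what can be learned about the skeleton when the corruption is large?*

A sufficiently small corruption barely moves any low-dimensional marginal, so local tests still succeed. Beyond that level an adversary can erase an edge, and exact recovery becomes impossible. The same budget can shift every local statistic at once, so local tests lose their guarantee on the whole graph. We show that the unavoidable damage is nevertheless confined to a number of edges that does not depend on the size of the graph.

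Our contributions are as follows.

- **Local conditionals.** For any bounded-degree discrete graphical model with conditional probabilities bounded below, we recover the conditional law of all but $O(\rho+\log(2/\alpha))$ nodes, within a list of essentially optimal size (Theorem 9).
- **Skeleton.** The same bound holds for the number of wrong edges (Theorem 10). It applies to both ambiguity sets of Li and Ziebart at every radius (Corollary 11).
- **Exact recovery.** If the outliers come from a mixture of sparse models that each differ from the target at logarithmically many nodes, the list contains the exact skeleton at every contamination rate below one (Theorem 12). The logarithm is in the number of models and the inverse inlier fraction.
- **Lower bounds.** The error and the list size are unavoidable, and statistical query algorithms face a similar trade-off between error and time (Theorem 13).

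Two difficulties prevent a reduction to robust mean estimation. First, a sum of $k$ local statistics can have variance of order $k^2$ when correlations do not decay. Regression residuals do concentrate, but they depend on the unknown model. We therefore search for the model and the clean sample together, by a sum-of-squares relaxation. Second, with only $\log n$ rows, the relaxation gives estimates that may each be wrong on a constant fraction of the nodes. We prove that these errors cannot coincide on any large set of nodes, and remove them by majority voting.

### 1.1 Related Work

Bounded-degree Markov random fields can be learned from $O(\log n)$ clean samples without decay of correlations (Bresler et al., 2008; Bresler, 2015; Hamilton et al., 2017; Klivans and Meka, 2017). Lindgren et al. (2018) show that exact recovery of an Ising model tolerates only a fraction of outliers exponentially small in its width. Prasad et al. (2020) and Diakonikolas et al. (2021) estimate Ising models under a small fraction of outliers, the latter under Dobrushin's condition. Cheng et al. (2018) do so for Bayesian networks with a known graph. Independent entrywise noise is treated by Goel et al. (2019), and on trees by Katiyar et al. (2020) and Casanellas et al. (2021). Anandkumar et al. (2012) learn mixtures of graphical models under rank conditions, with an alphabet larger than the number of components. We know of no earlier dimension-free guarantee for the graph when most rows are adversarial.

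List-decodable learning is due to Balcan et al. (2008) and Charikar et al. (2017), and Steinhardt et al. (2018) explain it through resilience. The closest result is the sparse mean estimator of Diakonikolas et al. (2022). It also has error $\alpha^{-O(1/t)}$, but it requires bounded moments in sparse directions, which fails here. Nietert et al. (2024) and Pittas and Pensia (2024) combine Wasserstein perturbations with a small fraction of outliers in Euclidean space.

We borrow several tools. Program variables that stand for the clean sample appear in Kothari et al. (2018) and Ivkov and Kothari (2022). Rounding by conditioning on a data point follows Karmalkar et al. (2019) and Raghavendra and Yau (2020). Our pruning step adapts the linear programming list reduction of Diakonikolas et al. (2018). Concentration of conditionally centered residuals at all temperatures underlies pseudo-likelihood estimation (Besag, 1975; Chatterjee, 2007).

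## 2 Preliminaries

### 2.1 Notations

Let $[n]=\{1,\dots,n\}$. Variable $X_v$ takes values in a set $\mathcal C_v$ of size at most $q$, and $\mathcal X=\prod_v\mathcal C_v$. We write $\mathrm{Ham}$ for Hamming distance and $W_1$ for the Wasserstein distance with Hamming cost. The $\ell_1$ distance between the encodings used by Li and Ziebart is at least $\mathrm{Ham}$, so our upper bounds also cover that cost. We identify a graph with its edge set, and $|G\triangle G'|$ counts wrong edges. The letter $C$ denotes a constant that depends only on $q$, the constants in the assumptions and the target accuracy. It never depends on $n$ or on the amount of corruption.

### 2.2 Bayesian Network Skeleton Learning

Let $\mathbb P$ factorize over a DAG $\mathcal G$ with skeleton $\mathcal G_{\rm skel}$. The moral graph $\mathcal G_{\rm mor}$ also joins every two nodes that have a common child. The neighborhood of $v$ in it is the Markov blanket $\mathbf{Mb}_v$. The *local conditional*
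$$\kappa_v^*(a\mid x)=\mathbb P(X_v=a\mid X_{[n]\setminus v}=x_{[n]\setminus v})$$
depends on $x$ only through $x_{\mathbf{Mb}_v}$. For functions of $(a,x)$, the norm $\|\cdot\|$ is the maximum absolute value. The *influence* of $u$ on such a function is the largest change that can result from altering $x_u$ alone.

**Assumption 1 (Bounded degree and positivity).** The skeleton has degree at most $d$, and all entries of the conditional probability tables are at least $p_0>0$.

Let $\mathcal P(D,p)$, with $D\ge1$, be the class of positive distributions that are Markov to an undirected graph of degree at most $D$ and satisfy $\kappa_v^*\ge p$ for all $v$. We write $\mathbf{Mb}_v$ for the neighborhoods in that graph too. Assumption 1 implies $\mathbb P\in\mathcal P(d^2,p_0^{d+1})$. Theorem 9 uses nothing else. The next two assumptions serve to turn local conditionals into edges.

**Assumption 2 (Minimum influence).** For every ordered pair $(u,v)$ of skeleton neighbors, the influence of $u$ on $\kappa_v^*$ is at least $\beta>0$.

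We measure conditional dependence by
$$\mathrm{dep}_{\mathbb Q}(u,v\mid S)=\max_x\big|\mathbb Q(x_u,x_v,x_S)\,\mathbb Q(x_S)-\mathbb Q(x_u,x_S)\,\mathbb Q(x_v,x_S)\big|.$$
This quantity is $4$-Lipschitz in $\mathbb Q$ with respect to total variation (TV) distance.

**Assumption 3 (Adjacency faithfulness under remote selection).** There are an integer $R\ge2$ and $\gamma>0$ with the following property. Let $uv$ be a skeleton edge that lies in a triangle of $\mathcal G_{\rm mor}$. Let $\mathbb Q=f\mathbb P$ be a distribution, where $f\ge0$ depends only on variables at skeleton distance more than $R$ from $\{u,v\}$. Then $\mathrm{dep}_{\mathbb Q}(u,v\mid S)\ge\gamma$ for all $S\subseteq(\mathbf{Mb}_u\cup\mathbf{Mb}_v)\setminus\{u,v\}$ with $|S|\le d$.

The case $f=1$ is a quantitative form of adjacency faithfulness (Ramsey et al., 2006). Assumption 3 asks in addition that selection on distant variables cannot cancel an edge. It holds if the case $f=1$ holds with margin $2\gamma$ and conditioning on the distant variables moves the law of $(X_u,X_v,X_S)$ by at most $\gamma/4$ in TV. If directed paths have at most $h$ edges, this law does not move at all for $R=2h+2$, because the two sets of variables have no common ancestor. The assumption is vacuous when every node has at most one parent, however strong the correlations are.

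### 2.3 Corruption Model

**Definition 4.** An adversary sees $x^1,\dots,x^M$ drawn i.i.d. from $\mathbb P$ and returns rows $y^1,\dots,y^m\in\mathcal X$, where $m\le M$. These form an *$(\alpha,\rho)$-corruption* if, after reordering the clean sample, there is a set $I\subseteq[m]$ with $|I|\ge\alpha m$ and $\mathrm{Ham}(y^i,x^i)\le\rho$ for all $i\in I$.

The learner receives the rows $y^i$ and the numbers $\alpha,\rho,M$. The basic case is $M=m$. Taking $M>m$ models additional selection bias.

## 3 Method

We first estimate the local conditionals and then read off the skeleton. The algorithms are listed in Appendix A, and all proofs are in Appendix C.

### 3.1 Basic Formulation

Let $\mathbb P\in\mathcal P(D,p)$. Fix a target accuracy $\tau_0\in(0,1]$, an even integer $t\ge2$, and a slack $0<\sigma\le\alpha m/(2M)$. For $s\in\{2,t\}$ put
$$\tau=\frac{\tau_0}{33},\qquad b=(D+1)(2D+1),\qquad \Gamma=\frac{32b^2}{\tau p^{2D}},\qquad \theta=\frac{\sigma^3}{12},$$
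$$\eta=\frac{\theta^3}{(20\Gamma)^{t}},\qquad L_s=\big\lceil(20\Gamma)^2(s+\rho)\,\theta^{-6/s}\big\rceil,\qquad L=L_t .$$

An *atom* $h$ at node $v$ is a guess for $\kappa_v^*$. It consists of a set $N_h\subseteq[n]\setminus\{v\}$ of size at most $D$ and a table $\kappa_h(a\mid x)$. The table depends only on $(a,x_{N_h})$ and takes values in $(p+\eta\mathbb Z)\cap[p,1]$. Distances between atoms are distances between their tables. An atom is *far* if $\|\kappa_h-\kappa_v^*\|>\tau$. A *candidate* $c=(c_v)_{v\in[n]}$ has one atom at each node.

A *test* of an atom $h$ at $v$ is a residual
$$g(x)=\pm\big(\mathbf 1[x_v=a]-\kappa_h(a\mid x)\big)\,\mathbf 1[x_W=\omega],$$
where $N_h\subseteq W\subseteq[n]\setminus\{v\}$ and $|W|\le2D$. Its *scope* is $W\cup\{v\}$. If $h$ is correct, then $g$ is nearly orthogonal to every bounded function that ignores $x_v$.

Our program has three kinds of unknowns:

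- an atom $H_v$ at each node $v$;
- the entries $\xi^i_v\in\mathcal C_v$ of a guessed clean sample $\xi^1,\dots,\xi^M$;
- a bit $w_i$ for each $i\in[m]$, indicating that $y^i$ comes from $\xi^i$.

For an atom $h$ at $v$, write $z_h=\mathbf 1[H_v=h]$. The constraints are
$$\sum_v\mathbf 1[u\in N_{H_v}]\le D\qquad(u\in[n]),\tag{1}$$
$$w_i\big(\rho-\mathrm{Ham}(\xi^i,y^i)\big)\ge0\qquad(i\in[m]),\tag{2}$$
$$z_{h_1}\cdots z_{h_s}\Big(2\eta-\frac1M\sum_{i=1}^M\prod_{j=1}^sg_j(\xi^i)\Big)\ge0.\tag{3}$$
Constraint (3) is imposed for $s\in\{2,t\}$, all atoms $h_1,\dots,h_s$ and all tests $g_j$ of $h_j$, provided the node of $h_1$ lies outside the scopes of $g_2,\dots,g_s$.

We relax this system to a pseudo-expectation $\tilde{\mathbb E}$ of level $(2D+3)t$, as defined in Appendix B. Over this convex set we maximize
$$\sum_{i=1}^m\min\{\tilde{\mathbb E}w_i,\ \theta\}\tag{4}$$
to additive accuracy $\theta^2M$. The cap at $\theta$ forces the solution to spread over all large groups of rows that some model explains. In particular, it cannot ignore $I$.

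### 3.2 Learning the Local Conditionals

Call the clean sample *accurate* if $|\frac1M\sum_if(x^i)-\mathbb E_{\mathbb P}f|\le\eta$ for every $f:\mathcal X\to[-1,1]$ that depends on at most $bt$ coordinates. The four lemmas below assume an accurate sample. Let $I_0=\{i\in I:\tilde{\mathbb E}w_i\ge\theta/2\}$.

**Lemma 5.** The program is feasible, $|I\setminus I_0|\le4\theta M$, and $|I_0|\ge\theta M$.

The central lemma says that a model with many far atoms explains almost none of the inliers.

**Lemma 6.** Let $s\in\{2,t\}$ and $K\subseteq[n]$ with $|K|\ge s$. Let $Z_K$ count the nodes $v\in K$ at which $H_v$ is far. Then
$$\frac1M\sum_{i\in I}\tilde{\mathbb E}\big[w_iZ_K^s\big]\le\Gamma^s\Big(\eta|K|^s+(s|K|)^{s/2}+\rho^s\Big).$$

To round the solution, we use a substitute for the median. A *$\mu$-center* of a distribution on the atoms at $v$ is an atom whose ball of radius $2\mu$ has mass greater than $1/2$. If there is no such atom, we take an arbitrary one. By the triangle inequality,
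$$\text{if more than half the mass is within }\mu\text{ of }\kappa_v^*,\text{ then every }\mu\text{-center is within }3\mu\text{ of }\kappa_v^*.\tag{5}$$

If $\tilde{\mathbb E}w_i\ge\theta/2$, the *vote* of row $i$ at $v$ is a $\tau$-center of the distribution $h\mapsto\tilde{\mathbb E}[w_iz_h]/\tilde{\mathbb E}w_i$. Other rows vote arbitrarily. A vote is *wrong* if it is more than $3\tau$ from $\kappa^*_v$. Let $\mathrm{err}_i(K)$ be the fraction of the nodes of $K$ at which row $i$ votes wrongly.

**Lemma 7.** For $s\in\{2,t\}$ and every $K$ with $|K|\ge L_s$,
$$\sum_{i\in I_0}\mathrm{err}_i(K)^s\le4^{-s}\theta^2M.$$

Row $i$ *agrees with $c$ on $K$ at scale $\mu$* if its vote is within $\mu$ of $c_v$ for more than half of the nodes $v\in K$.

**Lemma 8.** Let $|K|\ge L$, and let $c$ be within $\mu$ of $\kappa^*$ on at least three quarters of $K$. Then all but $5\theta M$ rows of $I$ agree with $c$ on $K$ at scale $\mu+3\tau$.

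These lemmas lead to the main result.

**Theorem 9.** Let $\mathbb P\in\mathcal P(D,p)$ and $\delta\in(0,1/2)$. Let $t\ge2$ be even and $0<\sigma\le\alpha m/(2M)$. Suppose that
$$M\ge C^t\sigma^{-18}\log(n/\delta).$$
Given an $(\alpha,\rho)$-corruption, Algorithm 1 runs in time $(nM)^{Ct}$ and returns at most $(1+\sigma)/\alpha$ candidates. With probability at least $1-\delta$, one of them satisfies $\|c_v-\kappa_v^*\|\le\tau_0$ at all but
$$40L\le C\,(t+\rho)\,\sigma^{-18/t}$$
nodes $v$.

*Proof sketch.* By Lemma 7, most inliers vote correctly at every node outside a set of size $L$. The node-wise majority of a few random inliers is therefore wrong at only $O(L)$ nodes. So few rows are needed that a random choice consists entirely of inliers with probability $(nM)^{-O(t)}$. Repetition gives a pool that contains a good candidate. We keep the candidates supported by an $\alpha$ fraction of the rows, and Lemma 8 shows that the good one is kept. Very different candidates have almost disjoint support, which bounds the size of the list. ∎

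For $M=m$ and $\sigma=\alpha/2$, the list has at most $1/\alpha+1/2$ members. The choice $t=2\lceil\ln(1/\sigma)\rceil$ gives $O(\rho+\log(2/\alpha))$ errors from $\mathrm{poly}(1/\alpha)\log(n/\delta)$ rows. Any fixed $t$ gives time polynomial in both $n$ and $1/\alpha$. If $\alpha>1/2$ and $\sigma<2\alpha-1$, the output is a single candidate. Neither the sample size nor the running time depends on $\rho$.

### 3.3 From Local Conditionals to the Skeleton

Thresholding the influences in a candidate gives a graph $\hat{\mathcal H}$ that may still join parents of a common child. The usual way to remove such an edge is a conditional independence test on a marginal of $\mathbb P$. Here the adversary may have changed the marginals by selection. Algorithm 2 instead forms an ambiguity set of all laws near the edge that are compatible with the estimated conditionals. It deletes the edge if some law in this set makes the endpoints nearly conditionally independent.

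**Theorem 10.** Let $(\mathcal G,\mathbb P)$ satisfy Assumptions 1 and 2. Under the conditions of Theorem 9, with $\tau_0$ a sufficiently small constant, apply Algorithm 2 to each returned candidate. Put $\Delta=C(t+\rho)\sigma^{-18/t}$. With probability at least $1-\delta$, one of the at most $(1+\sigma)/\alpha$ outputs $(\hat{\mathcal H},\hat{\mathcal G})$ has the following properties.

(a) The graph $\hat{\mathcal H}$ has degree at most $d^2$, and $\mathcal G_{\rm skel}\subseteq\hat{\mathcal H}\subseteq\mathcal G_{\rm mor}$ apart from at most $\Delta$ pairs.

(b) If Assumption 3 also holds, then $|\hat{\mathcal G}\triangle\mathcal G_{\rm skel}|\le\Delta$.

The proof of (a) applies to any Markov random field in $\mathcal P(D,p)$ whose edges have influence at least $\beta$. It recovers the graph up to $\Delta$ edges. This covers bounded-degree Ising models at any fixed temperature, and interactions of higher order.

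### 3.4 Wasserstein and Kullback–Leibler Ambiguity

**Corollary 11.** Let Assumptions 1–3 hold, and let the $m$ rows be drawn i.i.d. from a distribution $\mathbb Q$. In each case below, an algorithm returns a list of the stated size. With probability at least $1-\delta$, some member has at most the stated number of wrong edges.

| Relation of $\mathbb Q$ to $\mathbb P$ | List size | Wrong edges | $\lambda$ |
|---|---|---|---|
| $W_1(\mathbb Q,\mathbb P)\le\varepsilon$ | $1$ | $C(1+\varepsilon)$ | $1$ |
| $\mathrm{KL}(\mathbb Q\Vert\mathbb P)\le\varepsilon$ | $1$ | $C(1+\varepsilon)$ | $1+\varepsilon$ |
| $\mathrm{KL}(\mathbb P\Vert\mathbb Q)\le\varepsilon$ | at most $5e^{\varepsilon}$ | $C(1+\varepsilon)$ | $1+\varepsilon$ |
| $\mathbb Q=(1-\zeta)\mathbb P+\zeta\mathbb Q'$, $\zeta<\frac12$ | $1$ | $C\lambda$ | $\ln\frac{4}{1-2\zeta}$ |

It suffices that $m\ge e^{C\lambda}\log(n/\delta)$, and the running time is $(nm)^{C\lambda}$.

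The third case includes Huber contamination at any rate $\zeta<1$, with $\varepsilon=\ln\frac1{1-\zeta}$.

### 3.5 Exact Recovery under Structured Contamination

In the experiments of Li and Ziebart, the outliers come from a mixture of other Bayesian networks. If those networks differ enough from the target, the votes identify nearly all the outliers. Ordinary adjacency faithfulness is then sufficient.

**Theorem 12.** Let $\mathbb P$ satisfy Assumption 1. Suppose that $\mathrm{dep}_{\mathbb P}(u,v\mid S)\ge\gamma$ for every skeleton edge $uv$ and every $S\subseteq[n]\setminus\{u,v\}$ with $|S|\le d$, where $\gamma\in(0,1]$. Let the rows be drawn i.i.d. from $\pi_0\mathbb P+\sum_{j=1}^k\pi_j\mathbb P_j$, where $\pi_0\ge\alpha$, $k\ge1$, and all components lie in $\mathcal P(D,p)$.

Fix $\beta\in(0,1]$ and an even $t\ge2$. Suppose that the local conditionals of each $\mathbb P_j$ differ from those of $\mathbb P$ by more than $\beta$ at no fewer than $Ct(k/\alpha)^{18/t}$ nodes. If $m\ge C^t(k/\alpha)^{18}\log(nk/\delta)$, then in time $(nm)^{Ct}$ one can compute at most $Ck/\alpha$ graphs. With probability at least $1-\delta$, one of them equals $\mathcal G_{\rm skel}$.

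With $t$ of order $\log(2k/\alpha)$, a difference at $O(\log(2k/\alpha))$ nodes is enough. The contaminating components may have arbitrary weights and need not differ from one another.

## 4 Lower Bounds

For a matching $F$ on $[n]$, define
$$\mathbb P_F(x)=2^{-n}\prod_{uv\in F}\big(1+\tfrac12x_ux_v\big),\qquad x\in\{\pm1\}^n.$$
This is a Bayesian network with skeleton $F$. It satisfies Assumptions 1–3 with $d=1$, $p_0=1/4$ and $\beta=1/2$. A *statistical query* of tolerance $\nu$ returns the mean of a chosen $[-1,1]$-valued function, up to an adversarial error of at most $\nu$.

**Theorem 13.** In (a) and (c), let $F$ be a uniformly random matching with $k\ge1$ edges, where $n\ge\max\{4k,12\}$. Say that a list of $\ell$ graphs *succeeds* if some member has fewer than $k/2$ wrong edges.

(a) Let $M=m$ and $k=\lfloor\rho\rfloor+\max\{0,\lfloor\log_{3/2}\frac1{2\alpha}\rfloor\}$. There is an adversary producing $(\alpha,\rho)$-corruptions against which every algorithm succeeds with probability at most $\ell(12/n)^{k/2}+e^{-\alpha m/4}$. In the first three cases of Corollary 11, with $k=\lfloor\varepsilon\rfloor$, the bound is $\ell(12/n)^{k/2}$.

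(b) Let $n$ be even, let $\lfloor1/\alpha\rfloor<n$, and let $\lfloor1/\alpha\rfloor$ divide $m$. For any algorithm that returns fewer than $\lfloor1/\alpha\rfloor$ graphs, there are a perfect matching and an $(\alpha,0)$-corruption for which, with probability at least $\alpha$, every returned graph has at least $n/2$ wrong edges.

(c) Let $k$ be a power of two, $1\le t<k$ and $\alpha=k^{-t}$. There are distributions $\mathbb Q_F\ge\alpha\mathbb P_F$ such that any algorithm making $T$ statistical queries of tolerance $\nu$ to $\mathbb Q_F$ succeeds with probability at most
$$\ell\,(12/n)^{k/2}+\frac{2^kT}{\nu}\binom n{2t+2}^{-1/2}.$$

By (a) and Theorem 10, the optimal error is $\Theta(\rho+\log(1/\alpha))$ for $\alpha\le1/3$ and large $n$. Likewise, a radius $\varepsilon\ge1$ costs $\Theta(\varepsilon)$ edges. By (b), one half is the exact threshold for a single estimate with dimension-free error. By (c), an error below $\frac12\alpha^{-1/t}$ requires $T/\nu=\Omega(n^{t+1})$ when $\alpha$ and $\ell$ are fixed. This is evidence that the exponent in Theorem 9 must grow as the error approaches $\log(1/\alpha)$.

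## 5 Discussion and Conclusion

We determined the number of edges that large corruption costs in a bounded-degree discrete graphical model. The cost is linear in the Hamming budget, logarithmic in the inverse inlier fraction, and independent of the number of variables. One algorithm handles outliers, entrywise edits and selection bias together.

The results have limitations. The constants are exponential in the degree, and the semidefinite program is too large for practical use. We have not optimized the exponent $18$. Assumption 3 is stronger than ordinary adjacency faithfulness, and we do not know whether the weaker condition suffices in Theorem 10(b). Networks with bounded in-degree but unbounded out-degree also remain open.

## References

- A. Anandkumar, D. Hsu, F. Huang and S. Kakade. Learning high-dimensional mixtures of graphical models. arXiv:1203.0697, 2012.
- M.-F. Balcan, A. Blum and S. Vempala. A discriminative framework for clustering via similarity functions. STOC, 2008.
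- A. Barik and J. Honorio. Provable efficient skeleton learning of encodable discrete Bayes nets in poly-time and sample complexity. ISIT, 2020.
- J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 1975.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- G. Bresler. Efficiently learning Ising models on arbitrary graphs. STOC, 2015.
- G. Bresler, E. Mossel and A. Sly. Reconstruction of Markov random fields from samples. RANDOM, 2008.
- J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete*, 1979.
- D. Brook. On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. *Biometrika*, 1964.
- M. Casanellas, M. Garrote-López and P. Zwiernik. Robust estimation of tree structured models. arXiv:2102.05472, 2021.
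- M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. STOC, 2017.
- S. Chatterjee. Estimation in spin glasses: a first step. *Annals of Statistics*, 2007.
- Y. Cheng, I. Diakonikolas, D. Kane and A. Stewart. Robust learning of fixed-structure Bayesian networks. NeurIPS, 2018.
- I. Diakonikolas, D. Kane, S. Karmalkar, A. Pensia and T. Pittas. List-decodable sparse mean estimation via difference-of-pairs filtering. arXiv:2206.05245, 2022.
- I. Diakonikolas, D. Kane and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC, 2018.
- I. Diakonikolas, D. Kane, A. Stewart and Y. Sun. Outlier-robust learning of Ising models under Dobrushin's condition. COLT, 2021.
- S. Goel, D. Kane and A. Klivans. Learning Ising models with independent failures. COLT, 2019.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
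- L. Hamilton, F. Koehler and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. NeurIPS, 2017.
- M. Ivkov and P. Kothari. List-decodable covariance estimation. STOC, 2022.
- S. Karmalkar, A. Klivans and P. Kothari. List-decodable linear regression. NeurIPS, 2019.
- A. Katiyar, V. Shah and C. Caramanis. Robust estimation of tree structured Ising models. arXiv:2006.05601, 2020.
- A. Klivans and R. Meka. Learning graphical models using multiplicative weights. FOCS, 2017.
- P. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.
- Y. Li and B. Ziebart. Distributionally robust skeleton learning of discrete Bayesian networks. NeurIPS, 2023.
- E. Lindgren, V. Shah, Y. Shen, A. Dimakis and A. Klivans. On robust learning of Ising models. 2018.
- S. Nietert, Z. Goldfeld and S. Shafiee. Robust distribution learning with local and global adversarial corruptions. COLT, 2024.
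- T. Pittas and A. Pensia. Optimal robust estimation under local and global corruptions. arXiv:2410.17230, 2024.
- A. Prasad, V. Srinivasan, S. Balakrishnan and P. Ravikumar. On learning Ising models under Huber's contamination model. NeurIPS, 2020.
- P. Raghavendra and M. Yau. List decodable learning via sum of squares. SODA, 2020.
- J. Ramsey, P. Spirtes and J. Zhang. Adjacency-faithfulness and conservative causal inference. UAI, 2006.
- J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.

## A Algorithms

**Algorithm 1 (List of local conditionals).**

1. *Votes.* Solve program (1)–(4) and compute the vote of every row at every node.
2. *Pool.* Put $J=6t+\lceil4\ln n/\ln(1/\theta)\rceil$. Draw $J$ rows from $[m]$ independently and uniformly. At each node take a $3\tau$-center of the empirical distribution of their votes. This gives one candidate. Repeat $\lceil2\theta^{-J}\ln(2/\delta)\rceil$ times to form a pool.
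3. *Support.* For $c,c'$ in the pool, let $K(c,c')=\{v:\|c_v-c'_v\|>24\tau\}$. Say that $c$ and $c'$ *conflict* if $|K(c,c')|\ge32L$. Call $c$ *admissible* if there are weights $\lambda\in[0,1]^m$ of total at least $\alpha m$ with the following property. For every $c'$ that conflicts with $c$, the rows that do not agree with $c$ on $K(c,c')$ at scale $12\tau$ have total weight at most $5\theta M$. Decide admissibility by linear programming.
4. *Output.* Greedily choose a maximal family of pairwise conflicting admissible candidates.

**Algorithm 2 (Skeleton of a candidate $c$).**

1. Join $u$ and $v$ in $\hat{\mathcal H}$ if the influence of $u$ on $c_v$ and that of $v$ on $c_u$ both exceed $\beta/2$.
2. For each edge $uv$ in a triangle of $\hat{\mathcal H}$, let $\Lambda=\{v_1,\dots,v_l\}$ be the nodes within $\hat{\mathcal H}$-distance $R$ of $\{u,v\}$. Fix states $o_j\in\mathcal C_{v_j}$. Let $x^{(j)}$ be $x$ with coordinates $v_1,\dots,v_{j-1}$ set to $o_1,\dots,o_{j-1}$. Following Brook (1964), define
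$$\hat{\mathbb P}(x_\Lambda\mid x_{\Lambda^c})\ \propto\ \prod_{j=1}^l\frac{c_{v_j}(x_{v_j}\mid x^{(j)})}{c_{v_j}(o_j\mid x^{(j)})}.\tag{6}$$
Let $\mathcal A_{uv}$ be the convex hull of these laws as $x_{\Lambda^c}$ varies.
3. Minimize $\mathrm{dep}_{\mathbb Q}(u,v\mid S)$, to accuracy $\gamma/8$, over $\mathbb Q\in\mathcal A_{uv}$ and sets $S$ of at most $d$ other nodes adjacent in $\hat{\mathcal H}$ to $u$ or $v$. Mark $uv$ if the result is below $\gamma/2$.
4. Return $\hat{\mathcal H}$ and its subgraph $\hat{\mathcal G}$ of unmarked edges.

The graph $\hat{\mathcal H}$ has degree at most $D$, so $|\Lambda|\le\Lambda_0:=2(D+1)^R$. Formula (6) involves at most $D\Lambda_0$ coordinates outside $\Lambda$. Step 3 is therefore a grid search in bounded dimension.

## B Optimization Details

A function of the unknowns $(H_v,\xi^i_v,w_i)$ is a *$k$-junta* if it depends on at most $k$ of them. It has *degree* at most $k$ if it is a linear combination of $k$-juntas. Put $r=(2D+3)t$. A *pseudo-expectation of level $r$* is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $2r$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $f$ has degree at most $r$. It *satisfies* a constraint $\Phi\ge0$ if $\tilde{\mathbb E}[f\Phi]\ge0$ for every nonnegative $r$-junta $f$. It is enough to impose this for indicators of partial assignments.

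We use two standard facts.

- **(F1)** A nonnegative $r$-junta is the square of an $r$-junta. Hence $\tilde{\mathbb E}$ preserves every pointwise inequality that involves at most $r$ unknowns.
- **(F2)** Nonnegative univariate polynomials and nonnegative binary forms are sums of squares. Hence $\tilde{\mathbb E}$ preserves the corresponding inequalities, also after multiplication by $w_i=w_i^2$ or $1-w_i=(1-w_i)^2$. In our applications the squared functions have degree at most $(D+1)t+1\le r$.

There are at most $n^D(1+1/\eta)^{q^{D+1}}$ atoms per node, and $1/\eta\le M$. So (1)–(4) is a semidefinite program of size $(nM)^{Ct}$.

The set of pseudo-expectations is bounded, and the uniform distribution on assignments lies in its interior. Relax each linear inequality by an amount exponentially small in the size of the program. The ellipsoid method then finds a nearly optimal pseudo-expectation in time $(nM)^{Ct}$ (Grötschel et al., 1988). The resulting error is absorbed by the slack $6<(5/2)^2$ in the proof of Lemma 7, and we omit it from the formulas.

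## C Technical Proofs

### Proof of Lemma 5

Let $h_v^*$ be the atom with set $\mathbf{Mb}_v$ obtained by rounding $\kappa_v^*$ down to the grid. Consider the assignment $H_v=h_v^*$, $\xi^i=x^i$, $w_i=\mathbf 1[i\in I]$. It satisfies (1) and (2).

In (3) we may assume $h_1=h_v^*$ for some $v$, since otherwise $z_{h_1}=0$. The tests $g_2,\dots,g_s$ ignore $x_v$. Conditioning on the other coordinates gives $\mathbb E_{\mathbb P}\prod_jg_j\le\|\kappa_v^*-\kappa_{h_v^*}\|\le\eta$. Accuracy bounds the empirical mean by $2\eta$. So the assignment is feasible.

Put $u_i=\tilde{\mathbb E}w_i$. Mix $\tilde{\mathbb E}$, with weight $1-\theta$, and this assignment, with weight $\theta$. The mixture is feasible. In (4), each $i\in I$ gains $(\theta-u_i)_+$, and each other row loses at most $\theta^2$. Near-optimality of $\tilde{\mathbb E}$ gives
$$\sum_{i\in I}(\theta-u_i)_+\le2\theta^2M.$$
Each row of $I\setminus I_0$ contributes more than $\theta/2$, so $|I\setminus I_0|\le4\theta M$. Finally, $|I_0|\ge2\sigma M-4\theta M\ge\theta M$. ∎

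### Proof of Lemma 6

Let $k=|K|$. Sums over $h$ in this proof range over the far atoms at nodes of $K$, so $Z_K=\sum_hz_h$.

**(i) Every far atom has a test with positive conditional mean.** Let $h$ be a far atom at $v$, and put $W=N_h\cup\mathbf{Mb}_v$. The tables $\kappa_h$ and $\kappa^*_v$ depend only on $(a,x_W)$, and they differ by more than $\tau$ at some $(a,\omega)$. With the appropriate sign, the corresponding test $g_h$ satisfies
$$\mathbb E_{\mathbb P}[g_h\mid X_{[n]\setminus v}]\ge\tau\,\mathbf 1[X_W=\omega].$$
Let $U_h=W\cup\{v\}$ and $e_h(x)=\mathbb E_{\mathbb P}[g_h\mid X_{U_h^c}=x_{U_h^c}]$. The probability of a state of one variable, given any set of other variables, is at least $p$. The chain rule gives
$$e_h(x)\ge c_0:=\tau p^{2D}\qquad\text{for every }x.\tag{7}$$
By the Markov property, $e_h$ depends only on coordinates in $\bar U_h=U_h\cup\bigcup_{u\in U_h}\mathbf{Mb}_u$, and $|\bar U_h|\le b$. Thus $g_h^\circ=g_h-e_h$ depends only on $\bar U_h$, is bounded by $2$ in absolute value, and has mean zero given $X_{U_h^c}$.

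**(ii) The selected tests have bounded overlap.** If $h$ is at $v$ and $u\in U_h$, then $u=v$, or $u\in\mathbf{Mb}_v$, or $u\in N_h$. So (1) gives $\sum_{h:u\in U_h}z_h\le2D+1$. If $u\in\bar U_h$, then $U_h$ contains $u$ or one of its at most $D$ neighbors. Hence $\sum_{h:u\in\bar U_h}z_h\le b$. Write $h\sim h'$ when $\bar U_h\cap\bar U_{h'}\ne\emptyset$. For every $u$ and $h$ we obtain
$$\sum_{h':u\in U_{h'}}z_{h'}\le b,\qquad\sum_{h'\sim h}z_{h'}\le b^2,\qquad\sum_{h'}z_{h'}\le k.\tag{8}$$
By (1) and (F1), these inequalities hold under $\tilde{\mathbb E}$ after multiplication by any nonnegative $(r-1)$-junta.

For a tuple $\mathbf h=(h_1,\dots,h_s)$, write $z_{\mathbf h}=\prod_jz_{h_j}$. Then $\tilde{\mathbb E}z_{\mathbf h}\ge0$ and $\sum_{\mathbf h}\tilde{\mathbb E}z_{\mathbf h}\le k^s$. Join distinct $j,l\in[s]$ when $h_j\sim h_l$. Call $\mathbf h$ *clustered* if this graph has no isolated vertex.

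In a clustered tuple, the smaller class $Y$ in a two-coloring of a spanning forest has size at most $s/2$, and every other index has a neighbor in $Y$. Fix $Y$ and a choice of such neighbors. By (8), summing over each atom indexed outside $Y$ costs a factor $b^2$. Summing over each remaining atom then costs a factor $k$. Since $k\ge s$,
$$\Sigma:=\sum_{\mathbf h\text{ clustered}}\tilde{\mathbb E}z_{\mathbf h}\le\sum_{Y\subseteq[s],\,|Y|\le s/2}(sb^2)^{s-|Y|}k^{|Y|}\le(2b^2)^s(sk)^{s/2}.\tag{9}$$

**(iii) Decomposition.** For $i\in[M]$ define
$$A_i=\sum_hz_hg_h(\xi^i),\qquad B_i=\sum_hz_hg_h^\circ(x^i),\qquad E_i=\sum_hz_h\big(g_h(x^i)-g_h(\xi^i)\big).$$
Then $A_i+E_i-B_i=\sum_hz_he_h(x^i)$. For $i\in I$, expand the $s$-th power and apply (7) to each term, using $\tilde{\mathbb E}[w_iz_{\mathbf h}]\ge0$. Then apply $(a+a')^s\le2^{s-1}(a^s+a'^s)$ twice, by (F2). This gives
$$c_0^s\,\tilde{\mathbb E}[w_iZ_K^s]\le\tilde{\mathbb E}\big[w_i(A_i+E_i-B_i)^s\big]\le4^s\,\tilde{\mathbb E}\big[A_i^s+B_i^s+w_iE_i^s\big].\tag{10}$$

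**(iv) The guessed sample.** Expand $\frac1M\sum_{i\le M}A_i^s$ over tuples. Suppose that $\mathbf h$ has an isolated index. The node of that atom lies outside the scopes of the other tests, so (3) bounds the contribution by $2\eta\,\tilde{\mathbb E}z_{\mathbf h}$. A clustered tuple contributes at most $\tilde{\mathbb E}z_{\mathbf h}$, by (F1) and $|g_h|\le1$. Therefore
$$\frac1M\sum_{i\le M}\tilde{\mathbb E}A_i^s\le2\eta k^s+\Sigma.$$

**(v) The clean sample.** Suppose that $j$ is isolated in $\mathbf h$. The functions $g^\circ_{h_l}$ with $l\neq j$ ignore $U_{h_j}$, so $\mathbb E_{\mathbb P}\prod_lg^\circ_{h_l}=0$. The product is bounded by $2^s$ and depends on at most $bs$ coordinates. By accuracy its empirical mean is at most $2^s\eta$. Therefore
$$\frac1M\sum_{i\le M}\tilde{\mathbb E}B_i^s\le2^s(\eta k^s+\Sigma).$$

**(vi) The edits.** Fix $i\in I$ and put $\chi_u=\mathbf 1[\xi_u^i\ne x_u^i]$. Pointwise, $|g_h(x^i)-g_h(\xi^i)|\le2\sum_{u\in U_h}\chi_u$. Apply (F1) to each tuple, and then use the first inequality of (8) $s$ times:
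$$\tilde{\mathbb E}[w_iE_i^s]\le(2b)^s\sum_{u_1,\dots,u_s}\tilde{\mathbb E}[w_i\chi_{u_1}\cdots\chi_{u_s}].$$
We have $\chi_u\le\mathbf 1[\xi^i_u\ne y^i_u]+\mathbf 1[y_u^i\ne x_u^i]$. By (2) and $\mathrm{Ham}(y^i,x^i)\le\rho$, each sum over $u_j$ costs a factor at most $2\rho$. Hence $\tilde{\mathbb E}[w_iE_i^s]\le(4b\rho)^s$.

Now sum (10) over $i\in I$. The terms $\tilde{\mathbb E}A_i^s$ and $\tilde{\mathbb E}B_i^s$ are nonnegative, so their sums may be extended to $[M]$. With (9) and $2+2^s\le4^s$, we get
$$\frac1M\sum_{i\in I}\tilde{\mathbb E}[w_iZ_K^s]\le\Big(\frac4{c_0}\Big)^s(8b^2)^s\Big(\eta k^s+(sk)^{s/2}+\rho^s\Big).$$
The prefactor equals $\Gamma^s$. ∎

### Proof of Lemma 7

For $i\in I_0$, write $\tilde{\mathbb E}_i[\cdot]=\tilde{\mathbb E}[w_i\,\cdot]/\tilde{\mathbb E}w_i$. By (5), a wrong vote at $v$ implies that the far atoms at $v$ have mass at least $1/2$ under $\tilde{\mathbb E}_i$. So $\mathrm{err}_i(K)\le2\,\tilde{\mathbb E}_iZ_K/|K|$.

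Let $\bar z=\tilde{\mathbb E}_iZ_K$. The polynomial $z^s-\bar z^s-s\bar z^{s-1}(z-\bar z)$ is nonnegative, so (F2) gives $\bar z^s\le\tilde{\mathbb E}_iZ_K^s$. Using $\tilde{\mathbb E}w_i\ge\theta/2$ and Lemma 6,
$$\frac1M\sum_{i\in I_0}\mathrm{err}_i(K)^s\le\frac2\theta(2\Gamma)^s\Big(\eta+\Big(\frac s{|K|}\Big)^{s/2}+\Big(\frac\rho{|K|}\Big)^s\Big).$$
By the definitions of $\eta$ and $L_s$, each of the three summands is at most $\theta^3(20\Gamma)^{-s}$. The right side is therefore at most $6\cdot10^{-s}\theta^2\le4^{-s}\theta^2$. ∎

### Proof of Lemma 8

By Lemma 7 with $s=t$, at most $\theta^2M$ rows of $I_0$ have $\mathrm{err}_i(K)\ge1/4$. For every other row of $I_0$, more than half of the nodes of $K$ have both a vote within $3\tau$ of $\kappa_v^*$ and an atom $c_v$ within $\mu$ of $\kappa^*_v$. Such a row agrees with $c$ at scale $\mu+3\tau$. Lemma 5 accounts for the at most $4\theta M$ rows of $I\setminus I_0$. ∎

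### Proof of Theorem 9

**(i) The sample is accurate.** It suffices to check $\{\pm1\}$-valued functions. There are at most $n^{bt}2^{q^{bt}}$ of them, and they are closed under negation. By Hoeffding's inequality, the sample is accurate with probability at least $1-\delta/2$ once
$$M\ge2\eta^{-2}\big(q^{bt}+bt\ln n+\ln(2/\delta)\big).$$
Since $\eta^{-2}=12^6\sigma^{-18}(20\Gamma)^{2t}$, the hypothesis on $M$ implies this. Accuracy does not depend on the order of the sample or on the adversary. We assume it from now on.

**(ii) The pool contains a good candidate.** Call a candidate *good* if it is within $9\tau$ of $\kappa^*$ at all but $8L$ nodes. Let $\phi_v$ be the fraction of rows in $I_0$ that vote wrongly at $v$. We claim that, for $s\in\{2,t\}$,
$$\big|\{v:\phi_v>\theta^{1/s}/4\}\big|<L_s.\tag{11}$$
Otherwise let $K$ be this set. The average of $\mathrm{err}_i(K)$ over $I_0$ equals the average of $\phi_v$ over $K$. Jensen's inequality gives
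$$\sum_{i\in I_0}\mathrm{err}_i(K)^s>4^{-s}\theta|I_0|\ge4^{-s}\theta^2M,$$
contrary to Lemma 7.

In one repetition of Step 2, all $J$ rows lie in $I_0$ with probability at least $\theta^J$. Condition on this event. By (5), the center at $v$ is within $9\tau$ of $\kappa^*_v$ unless at least half of the $J$ votes are wrong. That has probability at most $2^J\phi_v^{J/2}=(4\phi_v)^{J/2}$.

Use (11) for both values of $s$, together with $L_2\le2\theta^{-3}L$. The expected number of failing nodes is at most
$$L+L_2\,\theta^{J/(2t)}+n\,\theta^{J/4}\le L+2L+1\le4L.$$
By Markov's inequality, each repetition gives a good candidate with probability at least $\theta^J/2$. The pool therefore contains one with probability at least $1-\delta/2$.

Since $\theta^{-J}\le\theta^{-6t-1}n^4$, the pool has size $(nM)^{O(t)}$. Together with Appendix B, this proves the bound on the running time.

**(iii) The output contains an accurate candidate.** Let $c$ be good, and let $c'$ conflict with it. Then $c$ is within $9\tau$ of $\kappa^*$ on at least three quarters of $K(c,c')$. Lemma 8 shows that $c$ is admissible, with $\lambda_i=\mathbf 1[i\in I]$.

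By maximality, some returned candidate, possibly $c$ itself, does not conflict with $c$. That candidate is within $24\tau+9\tau=\tau_0$ of $\kappa^*$ at all but $32L+8L=40L$ nodes. Since $\theta^{-6/t}\le12^3\sigma^{-18/t}$, we have $40L\le C(t+\rho)\sigma^{-18/t}$.

**(iv) The output is short.** Let $c$ and $c'$ conflict. No row agrees with both on $K(c,c')$ at scale $12\tau$, since that would give a node of $K(c,c')$ with $\|c_v-c'_v\|\le24\tau$. If both are admissible, their weights therefore satisfy $\sum_i\min\{\lambda_i,\lambda_i'\}\le10\theta M$.

Suppose that the output has at least $\ell=\lfloor(1+\sigma)/\alpha\rfloor+1$ members. Take $\ell$ of them, with weights $\lambda^1,\dots,\lambda^\ell$. For each row $i$,
$$\sum_j\lambda_i^j-\sum_{j<j'}\min\{\lambda_i^j,\lambda_i^{j'}\}\le\max_j\lambda_i^j\le1.$$
Summing over $i$ gives $\ell\alpha m-5\ell^2\theta M\le m$. But $\ell\alpha m>(1+\sigma)m$. Also $\ell\le3/\alpha$ and $m\le M$, so
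$$5\ell^2\theta M\le45\,\theta m\Big(\frac M{\alpha m}\Big)^2\le\frac{45\,\theta m}{4\sigma^2}<\sigma m.$$
This is a contradiction. ∎

### Proof of Theorem 10

Take $D=d^2$, $p=p_0^{d+1}$ and $\tau_0<\beta/4$. For (b), also take $\tau_0\le\gamma p/(64\Lambda_0)$. Let $c$ be the candidate supplied by Theorem 9. Call $v$ *bad* if $\|c_v-\kappa^*_v\|>\tau_0$. There are at most $40L$ bad nodes.

**(a)** If $v$ is not bad, every influence on $c_v$ is within $2\tau_0<\beta/2$ of the true influence. Two facts follow.

- Every edge of $\hat{\mathcal H}$ at such a node belongs to $\mathcal G_{\rm mor}$.
- Every skeleton edge between two such nodes belongs to $\hat{\mathcal H}$.

So every pair that violates the inclusions has a bad endpoint. Both $\hat{\mathcal H}$ and the skeleton have degree at most $D$, so there are at most $80DL$ such pairs.

**(b)** Call $u$ *safe* if no bad node lies within distance $R+1$ of $u$ in $\mathcal G_{\rm mor}$. At most $40L(D+1)^{R+1}$ nodes are unsafe, and each meets at most $2D$ wrong edges. It remains to show that every pair $uv$ with $u$ safe is decided correctly.

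By the two facts, we need only consider $uv\in\hat{\mathcal H}$. They also show that the set $\Lambda$ for this edge contains no bad node and includes all nodes within skeleton distance $R$ of $\{u,v\}$.

With $\kappa^*$ in place of $c$, the product in (6) telescopes to $\mathbb P(x)/\mathbb P(x^{(l+1)})$. Its normalization is then $\mathbb P(x_\Lambda\mid x_{\Lambda^c})$. All table entries are at least $p$, so replacing $\kappa^*$ by $c$ changes the logarithm of each entry by at most $\tau_0/p$. After normalization, the logarithm of each probability changes by at most $4\Lambda_0\tau_0/p\le\gamma/16$.

The estimated and true conditional laws are thus within $\gamma/16$ in TV, for every $x_{\Lambda^c}$. The same holds for mixtures with the same mixing weights. Their values of $\mathrm{dep}$ differ by at most $\gamma/4$.

Suppose that $uv$ is a skeleton edge. If it is tested, it lies in a triangle of $\mathcal G_{\rm mor}$, and each tested $S$ lies in $\mathbf{Mb}_u\cup\mathbf{Mb}_v$. Every mixture of the true conditional laws is the marginal on $\Lambda$ of some $f\mathbb P$, with $f$ a function of $x_{\Lambda^c}$. By Assumption 3, the minimum in Step 3 is at least $3\gamma/4$. The edge is kept.

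Suppose that $uv$ is not a skeleton edge. Since it belongs to $\mathcal G_{\rm mor}$, its endpoints have a common child, which gives a triangle in $\hat{\mathcal H}$. Let $S$ be the parent set of the endpoint that comes later in a topological order. This set is tested, and $\mathrm{dep}_{\mathbb P}(u,v\mid S)=0$. The marginal of $\mathbb P$ on $\Lambda$ is a mixture of its conditional laws, so the minimum is at most $\gamma/4$. The edge is deleted. ∎

### Proof of Corollary 11

In each case we couple the data with a clean sample. By Chernoff's bound, Definition 4 then holds except with probability $\delta/2$. We apply Theorem 10 with failure probability $\delta/2$ and $t=2\lceil\ln(1/\sigma)\rceil$, so that $\sigma^{-18/t}\le e^9$.

*Wasserstein.* Under an optimal coupling, $\mathrm{Ham}\le4\varepsilon$ with probability at least $3/4$. Take $M=m$, $\alpha=2/3$, $\rho=4\varepsilon$ and $\sigma=1/4$. Then $(1+\sigma)/\alpha<2$.

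*The case $\mathrm{KL}(\mathbb Q\Vert\mathbb P)\le\varepsilon$.* Let $f=\mathbb Q/\mathbb P$ and $B=e^{4(1+\varepsilon)}$. Since $f\ln(1/f)\le1$, we have $\mathbb E_{\mathbb Q}(\ln f)_+\le1+\varepsilon$. Hence $\mathbb Q(f\le B)\ge3/4$.

Draw $M=\lceil2Bm\rceil$ clean rows and accept each with probability $f\,\mathbf 1[f\le B]/B$. The accepted rows have law $\mathbb Q(\cdot\mid f\le B)$, and their expected number is at least $3m/2$. Generate each data row by taking the next accepted row with probability $\mathbb Q(f\le B)$, and by drawing from $\mathbb Q(\cdot\mid f>B)$ otherwise. Take $\alpha=2/3$, $\rho=0$ and $\sigma=1/(10B)$.

*The case $\mathrm{KL}(\mathbb P\Vert\mathbb Q)\le\varepsilon$.* The inequality of Bretagnolle and Huber (1979) states that $\sum_x\min\{\mathbb P(x),\mathbb Q(x)\}\ge\frac12e^{-\mathrm{KL}(\mathbb P\Vert\mathbb Q)}$. Use a maximal coupling, with $M=m$, $\alpha=e^{-\varepsilon}/4$, $\rho=0$ and $\sigma=\alpha/2$.

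*Huber contamination.* Take $M=m$, $\rho=0$, $\sigma=(1-2\zeta)/4$ and $\alpha=\frac12+\sigma$. Again $(1+\sigma)/\alpha<2$. ∎

### Proof of Theorem 12

Write $\mathbb P_0=\mathbb P$, and let $I^{(j)}$ be the set of rows drawn from $\mathbb P_j$. Put $\alpha'=\gamma\alpha/(80k)$, and call $j$ *heavy* if $|I^{(j)}|\ge\alpha'm$. With probability at least $1-\delta/2$, both of the following hold.

- We have $|I^{(0)}|\ge\alpha m/2$, so component $0$ is heavy.
- The empirical law on $I^{(0)}$ is within $\gamma/20$ of $\mathbb P$ in TV on every set of at most $d+2$ coordinates.

Run Algorithm 1 once, with inlier fraction $\alpha'$, $M=m$, $\rho=0$, $\sigma=\alpha'/2$, $\tau=\beta/138$ and failure probability $\delta/(2k+2)$. Condition on the component labels. For a heavy $j$, replacing the rows outside $I^{(j)}$ by fresh draws from $\mathbb P_j$ gives a clean sample of which the data are an $(\alpha',0)$-corruption. By a union bound, Lemma 8 and Theorem 9 hold for all heavy $j$ together. The list has at most $2/\alpha'$ members. For each heavy $j$ it contains a candidate $c^j$ that is within $33\tau$ of the conditionals of $\mathbb P_j$ at all but $40L$ nodes.

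For members $c,c'$ of the list, let $K'(c,c')=\{v:\|c_v-c_v'\|>72\tau\}$. Call them *distant* if $|K'(c,c')|\ge160L$. Let $T_c$ be the set of rows that agree with $c$ on $K'(c,c')$ at scale $36\tau$ for every distant $c'$. No row agrees in this way with both members of a distant pair.

The separation hypothesis, with $C$ large, provides at least $240L$ nodes. Hence $c^0$ and $c^j$ are distant for every heavy $j\ge1$. Lemma 8 with $\mu=33\tau$ now gives two bounds.

- The set $T_{c^0}$ omits at most $(2/\alpha')\,5\theta m\le\alpha'm$ rows of $I^{(0)}$.
- It contains at most $5\theta m\le\alpha'm$ rows of each other heavy component.

A component that is not heavy has fewer than $\alpha'm$ rows. Thus $|T_{c^0}\triangle I^{(0)}|\le2k\alpha'm$. The empirical laws on these two sets are within $4k\alpha'/\alpha=\gamma/20$ in TV.

Consequently, every $\mathrm{dep}(u,v\mid S)$ with $|S|\le d$, computed on $T_{c^0}$, is within $2\gamma/5$ of its value under $\mathbb P$. For each $c$ with $T_c\neq\emptyset$, return the graph of pairs whose dependence on $T_c$ exceeds $\gamma/2$ for all such $S$. For $c^0$, every skeleton edge passes. Every other pair fails at the parent set of its later endpoint. ∎

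### Proof of Theorem 13

We first bound the probability of guessing $F$. Fix a graph $G$. If $|G\triangle F|<k/2$, then $G$ has fewer than $3k/2$ edges and contains more than half of $F$. Reveal the edges of $F$ one at a time. Each is uniform over at least $n^2/8$ pairs, so it lies in $G$ with conditional probability at most $12k/n^2\le3/n$. A union bound over subsets of the edges gives
$$\Pr\big[|G\triangle F|<k/2\big]\le2^k(3/n)^{k/2}=(12/n)^{k/2}.\tag{12}$$
Let $\mathbb U$ be the uniform distribution on $\{\pm1\}^n$.

**(a)** The adversary chooses $\lfloor\rho\rfloor$ edges of $F$. In every row it resamples one endpoint of each chosen edge uniformly. The rows now have law $\mathbb P_{F'}$, where $F'$ consists of the other $k'=k-\lfloor\rho\rfloor$ edges.

If $k'=0$, the rows are already uniform. Otherwise $\mathbb U\ge(2/3)^{k'}\mathbb P_{F'}$ and $(2/3)^{k'}\ge2\alpha$. The adversary keeps each row with probability $(2/3)^{k'}$, and otherwise draws it from the normalized difference $\mathbb U-(2/3)^{k'}\mathbb P_{F'}$.

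The output is i.i.d. uniform and independent of $F$. Fewer than $\alpha m$ rows are kept with probability at most $e^{-\alpha m/4}$. In that event the adversary returns the clean sample instead. The claim follows from (12).

For the three ambiguity sets, take $\mathbb Q=\mathbb U$. We have $W_1(\mathbb U,\mathbb P_F)\le k$, $\mathrm{KL}(\mathbb U\Vert\mathbb P_F)=\frac k2\ln\frac43$ and $\mathrm{KL}(\mathbb P_F\Vert\mathbb U)\le k\ln\frac32$. Each is at most $\varepsilon$.

**(b)** Choose $\lfloor1/\alpha\rfloor$ edge-disjoint perfect matchings, and draw an equal share of the rows from each corresponding model. These data are an $(\alpha,0)$-corruption for every one of the models. Two of the matchings differ in $n$ edges, so no graph has fewer than $n/2$ errors for both. Every output therefore misses some matching. Some fixed matching is missed with probability at least $1/\lfloor1/\alpha\rfloor\ge\alpha$.

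**(c)** Index the edges $u_jv_j$ of $F$, in random order, by the elements $j$ of the field $\mathbb F_k$. Choose a uniformly random polynomial $f$ of degree less than $t$ over $\mathbb F_k$. Put $\epsilon_j=(-1)^{\mathrm{Tr}f(j)}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. These signs are uniform and $t$-wise independent. Define
$$\mathbb Q_F(x)=2^{-n}\,\mathbb E_f\prod_j\big(1+\tfrac12\epsilon_jx_{u_j}x_{v_j}\big).$$
The zero polynomial has probability $k^{-t}=\alpha$, so $\mathbb Q_F\ge\alpha\mathbb P_F$.

We follow the Fourier argument of Blum et al. (1994). For $Y\subseteq\mathbb F_k$, let $V(Y)$ be the set of endpoints of the edges indexed by $Y$. By $t$-wise independence, every query $\varphi$ satisfies
$$|\mathbb E_{\mathbb Q_F}\varphi-\mathbb E_{\mathbb U}\varphi|\le\sum_{|Y|>t}|\hat\varphi(V(Y))|.$$
Each $V(Y)$ in this sum is a uniformly random subset of $[n]$ of a size between $2t+2$ and $n/2$. By Parseval's identity and the Cauchy–Schwarz inequality, the right side has expectation at most $2^k\binom n{2t+2}^{-1/2}$.

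Fix the algorithm's random choices and answer every query with its mean under $\mathbb U$. The queries and the output are then independent of $F$. By Markov's inequality, these answers are all valid for $\mathbb Q_F$ except with probability $2^kT\nu^{-1}\binom n{2t+2}^{-1/2}$. Applying (12) to the $\ell$ returned graphs completes the proof. ∎
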